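# An area law for epistasis and the origin of sparsity in fitness functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimates of the data needed to learn a protein fitness function rest on two observations: such functions are sparse in the basis of epistatic interactions, and their largest interactions join residues that are close in the folded structure. Random field models build these properties in by hand. It is not clear that they follow from physics, because averaging over conformations turns contact energies into epistasis of every order and range. Here we study the free energy of a general conformational ensemble on a contact graph, with no limit on the strength of the conformational couplings. We prove an area law: the fourth powers of the magnitudes of all interactions, of all orders, that cross the boundary of a region sum to at most a constant times the size of that boundary. The exponent four is optimal. It follows that whenever such a fitness function is sparse, it is close to a Generalized NK function with structural neighborhoods. We then show that, sparse or not, it is close to such a function plus a few products of collective traits, whose number is again set by area. Finally, we prove that positively cooperative models are sparse at all but a small set of denaturant concentrations, and can then be learned from a number of measurements linear in the sequence length.

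## Introduction

No experiment can measure more than a vanishing fraction of the variants of a protein, so a fitness function can be learned only if it is simple in some way. One well-documented form of simplicity is sparsity: a few epistatic interactions explain most of the variance [1]. Brookes, Aghazadeh and Listgarten [2] made this the basis of a theory of sample complexity. They computed the sparsity of the Generalized NK (GNK) model and converted it into a number of measurements by Compressed Sensing. They also found that GNK neighborhoods read from a protein's structure pick out many of its largest higher-order interactions. The same association between epistasis and proximity allows structures to be inferred from mutational scans [3, 4].

Why fitness functions should have these properties has remained open. In the GNK model, fitness is a sum of local terms by definition. In a molecule, only the energy of each conformation is such a sum. Stability and affinity are free energies of an ensemble of conformations, and ensembles generate high-order and long-range epistasis [5]. Experiments indeed find both "specific" epistasis between nearby residues and "global" epistasis acting through collective traits [6, 7]. One would like to know whether anything else can occur, and when the specific kind dominates.

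Existing theory treats special regimes. Cluster expansions apply when couplings are weak [8]. Mechanical models have been studied by Green functions and simulation [9, 10]. Closest to our work, Husain and Murugan [11] argued that if a protein has a soft mode and mutations are small perturbations, then its pairwise epistasis is a contact matrix plus a matrix of low rank. In the theory of disordered systems, locality results at strong coupling have been obtained for ferromagnets [12] and in two dimensions [13, 14]. Area laws are known for mutual information in thermal states [15], but they concern correlations among conformational variables rather than the dependence of the free energy on sequence.

Our first two results assume no soft mode, weak coupling, monotonicity or homogeneity, and they cover all orders of epistasis. The first shows that the sparse part of a fitness function always lies on clusters of nearby residues. The second describes everything that is not sparse. A third result proves sparsity itself for cooperative proteins. We begin with the definitions needed to state them.

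### Epistatic interactions

Let $s$ be a uniformly random sequence of length $L$ over an alphabet of size $q$, and write $\|g\|^2=\mathbb{E}\,g(s)^2$. As in ref. 2, each letter $a$ is encoded by a vector $p(a)\in\mathbb{R}^{q-1}$ such that the vectors $q^{-1/2}(1,p(a))$ are orthonormal. The encodings $x_i=p(s_i)$ then have mean zero and identity covariance. The Fourier basis functions of an interaction $U\subseteq\{1,\dots,L\}$ are the entries of $\bigotimes_{i\in U}x_i$. Grouping them gives the orthogonal expansion

$$f=\sum_U f_U,\qquad \omega_U:=\|f_U\|^2. \tag{1}$$

We call $|U|$ the *order* of $U$, $\|f_U\|$ its *magnitude*, and $\omega_U$ its *weight*.

### Contact fitness functions

Fix a contact graph on the positions. The neighborhood $V_j$ consists of $j$ and its contacts, and has size at most $K$. Each residue takes one of $m$ conformational states, such as rotamers, or folded and unfolded. A conformation $c$ has energy

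$$\mathcal{E}(c,s)=\sum_{j=1}^L\big[u_j(c_{V_j})+v_j(c_{V_j},s_{V_j})\big] \tag{2}$$

in units of $k_BT$. The sequence-dependent terms satisfy $|v_j|\le J$ for some $J>0$. The couplings $u_j$ are arbitrary and may equal $+\infty$, provided that some conformation has finite energy. A *contact fitness function* is the corresponding negative free energy,

$$f(s)=\log\sum_c e^{-\mathcal{E}(c,s)}. \tag{3}$$

When $m=1$, this has the form of a GNK function with structural neighborhoods.

One substitution changes $\mathcal{E}$, and hence $f$, by at most $D:=2JK$. The total weight of the interactions containing $i$ is the expected variance of $f$ in the letter $s_i$. With $I:=D^2/4$, this gives

$$\sum_{U\ni i}\omega_U\le I,\qquad \sum_U|U|\,\omega_U\le IL. \tag{4}$$

The variance of $f$ is thus at most of order $L$, and it is of this order when typical substitutions have non-negligible average effects. We therefore measure squared errors as multiples of $L$. Throughout, $C$ denotes constants that depend only on $q,m,K,J$, and $C_\varepsilon$ may also depend on $\varepsilon$.

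Whenever we speak of distances, residues are points of $\mathbb{R}^3$ and contacts are the pairs at distance at most 1. For $R\ge1$, let $\mathcal{G}(R,k)$ be the space of functions whose interactions all have diameter at most $R$ and order at most $k$. These have the GNK form with structural neighborhoods at cutoff $R$, and we call them *structural*. A ball of radius $R$ contains at most $CR^3$ residues, so

$$\dim\mathcal{G}(R,k)\le (CR^3)^k L. \tag{5}$$

## Results

### An area law for epistasis

Let $A$ be any set of positions. An interaction *crosses* $A$ if it contains positions both inside and outside $A$. The boundary $\partial A$ is the set of $j$ such that $V_j$ crosses $A$. Our central result (Theorem 1 in the SI) is that every contact fitness function satisfies

$$\sum_{U\text{ crosses }A}\|f_U\|^4\le C\,|\partial A|. \tag{6}$$

In particular, at most $C|\partial A|/\gamma^4$ interactions of magnitude $\gamma$ or more cross the boundary. The bound does not depend on the volumes of the two sides, the orders of the interactions, or the couplings $u_j$.

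The exponent cannot be lowered. Consider a *two-state rod*: a chain of $\ell$ residues with letters $\pm1$ that must fold or unfold together, so that $f=\log(1+e^{s_1+\dots+s_\ell})$. Every pair interacts with magnitude of order $\ell^{-1/2}$, while half of the rod has a boundary of size 2. With any exponent below four, the sum in Eq. 6 would diverge with $\ell$ (Materials and Methods).

The proof starts from the fact that the two sides communicate only through the state of the boundary. The boundary has exponentially many states, so counting them gives a useless bound. We show that once epistasis is averaged over sequences, only the logarithm of their number matters.

### Sparse fitness functions are structural

Integrating Eq. 6 over half-spaces gives

$$\sum_U \operatorname{diam}(U)\,\|f_U\|^4\le CL. \tag{7}$$

Hence any $S$ interactions of diameter greater than $R$ have total weight at most $C\sqrt{SL/R}$. If $f$ is within squared distance $\varepsilon L$ of some function with $S$ nonzero Fourier coefficients, then (Corollary 1)

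$$\operatorname{dist}^2\big(f,\mathcal{G}(R,k)\big)\le \Big(\varepsilon+C\sqrt{\tfrac{S}{LR}}+\tfrac{C}{k}\Big)L. \tag{8}$$

When $S$ is proportional to $L$, a cutoff $R$ that does not grow with $L$ therefore suffices. This proves a form of the structural hypothesis of ref. 2. Allosteric pathways may create some strong long-range interactions, but searching all $q^L$ coefficients for a sparse approximation gains little over using nearby residues.

### Specific and collective epistasis

The rod shows that contact fitness functions need not be sparse. We next describe how sparsity can fail.

Mutate any subset of the positions in any fixed background, and let $M$ be the matrix of pairwise Fourier coefficients across the boundary of $A$. The sum of its singular values satisfies (Lemma 2)

$$\|M\|_{1}\le C\sqrt{|A|\,|\partial A|}. \tag{9}$$

Thus $M$ is within squared Frobenius distance $\varepsilon|A|$ of a matrix of rank $C|\partial A|/\varepsilon$. A weaker version of the low-rank structure that ref. 11 derived from a soft mode therefore holds for every contact fitness function.

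The analogous statement at all orders is as follows (Theorem 2). For every $\varepsilon>0$ there is a $k$ such that, for every $R\ge 1$,

$$f=g+\sum_{t=1}^{n}P_tQ_t+\xi,\qquad g\in\mathcal{G}(R,k),\quad n\le \frac{C_\varepsilon L}{R},\quad \|\xi\|^2\le\varepsilon L. \tag{10}$$

The *traits* $P_t$ and $Q_t$ are mean-zero functions of disjoint sets of positions, with orders summing to at most $k$. The first term is specific epistasis, and it is sparse by Eq. 5. The second is collective epistasis, and for large $R$ it has far fewer terms than the protein has residues. Collections of rods show that the count $L/R$ is optimal.

The proof also gives a dichotomy. Either $f$ is within squared distance $\varepsilon L$ of $\mathcal{G}(R,k)$, or two traits of unit variance have a coupling $\mathbb{E}[fPQ]\ge \sqrt{R}/C_\varepsilon$. For large $R$, such a coupling far exceeds any single interaction.

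### The sparsity of cooperative proteins

Sparsity at all orders can be certified by double mutants. Write $s^{i\to a}$ for $s$ with the letter $a$ at position $i$, and define

$$\delta_{ij}(s)=\max_{a,b}\big|f(s^{i\to a,\,j\to b})-f(s^{i\to a})-f(s^{j\to b})+f(s)\big|,\qquad \chi(f)=\frac1L\sum_{i<j}\mathbb{E}\,\delta_{ij}(s).$$

The quantity $\chi$ makes no reference to the structure. Nevertheless (Theorem 3),

$$\operatorname{dist}^2\big(f,\mathcal{G}(R,k)\big)\le C\Big(\frac1k+\Big(\frac{k^2\chi^2}{R}\Big)^{1/3}\Big)L. \tag{11}$$

Now let each residue be unfolded or native, $c_i\in\{0,1\}$. Call the model *cooperative* if

$$\mathcal{E}(c\vee c',s)+\mathcal{E}(c\wedge c',s)\le\mathcal{E}(c,s)+\mathcal{E}(c',s)\quad\text{for all }c,c',s, \tag{12}$$

where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. This includes the Ising-like folding energies

$$\sum_i a_i(s_i)\,c_i-\sum_{\text{contacts}}\lambda_{ij}(s_i,s_j)\,c_ic_j,\qquad \lambda_{ij}\ge0.$$

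A denaturant adds $h\sum_ic_i$ to the energy and gives a fitness function $f_h$. For every $\eta\in(0,1]$, we show that $\chi(f_h)\le C/\eta$ for all real $h$ outside a set of measure $\eta$ (Theorem 4). For these $h$, the function $f_h$ is within squared distance $\varepsilon L$ of $\mathcal{G}(R,k)$ with

$$k=\lceil C/\varepsilon\rceil,\qquad R=C\eta^{-2}\varepsilon^{-5}. \tag{13}$$

A cooperative protein is therefore sparse at most denaturant concentrations, however strong its cooperativity. The exceptional set is needed, since the rod is a cooperative protein at its melting point.

### Sample complexity

Suppose that uniformly random sequences are measured with noise of variance $\sigma^2\le L$. Estimating only the structural coefficients from $N+1$ measurements gives (Proposition 1)

$$\mathbb{E}\|\hat f-f\|^2\le \operatorname{dist}^2\big(f,\mathcal{G}(R,k)\big)+\frac{CL\dim\mathcal{G}(R,k)}{N}. \tag{14}$$

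For any fixed accuracy, $O(L)$ measurements therefore suffice for a cooperative protein outside the exceptional set. By Eq. 8, $O(L)$ measurements also suffice for any contact fitness function to match, up to $\varepsilon L$, its best approximation with $O(L)$ coefficients. At that sparsity, the Compressed Sensing count $S\log q^L$ used for exact recovery in ref. 2 is of order $L^2$.

## Discussion

We have derived the link between sparsity and structure from the single physical premise that residues interact through contacts. The sparse part of a fitness function is structural, the remainder acts through relatively few collective traits, and for cooperative proteins that remainder is small outside a narrow set of conditions.

Eqs. 6–10 extend to differences of contact fitness functions, by the triangle inequality or by subtracting decompositions. They therefore apply to free energies of folding and binding. On a connected graph, the hard constraints allowed in Eq. 2 can also copy a global label to every residue. The class thus includes models with a bounded number of global states, each having its own ensemble.

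The results have three main limitations. First, our constants grow exponentially with $D$, so the bounds are scaling laws rather than numerical predictions for small proteins. We do not know whether Eq. 6 holds at zero temperature. Second, the traits in Eq. 10 are additive at order two, but at higher orders we have not shown that they are additive or structural. Eq. 10 is thus weaker than a representation by the usual models of global epistasis [7]. Third, the contact graph is fixed and the sequences are uniformly random.

The area law also makes a testable prediction. In a combinatorial library, the sum of the fourth powers of the epistatic coefficients across an interface should be limited by the size of the interface, and should not keep growing as more positions on either side are mutated.

## Materials and Methods

### Pairwise epistasis in a background

Let $F$ be a set of mutated positions, and fix the letters outside $F$ to a background $z$. The restricted function $f(\cdot,z)$ is again a contact fitness function on the same graph, one that ignores the letters outside $F$. For distinct $i,j\in F$, define

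$$M_{ij}=\mathbb{E}\big[f\,x_ix_j^T\mid z\big].$$

Then $\|M_{ij}\|_F^2$ is the weight of $\{i,j\}$ in $f(\cdot,z)$. The $\{i,j\}$ component of $f(\cdot,z)$ is the sum of the $f_U$ with $U\cap F=\{i,j\}$. By orthogonality, for a uniformly random background,

$$\mathbb{E}_z\|M_{ij}\|_F^2=\sum_{U:\,U\cap F=\{i,j\}}\omega_U. \tag{15}$$

Exposing high orders by random restriction is a standard device in Boolean analysis [16, 17].

### Standard inequalities

For a matrix, $\|\cdot\|_p$ denotes the $\ell_p$ norm of its singular values, so $\|\cdot\|_2=\|\cdot\|_F$ and $\|\cdot\|_\infty$ is the operator norm. We use Hölder's inequality for these norms, and the following facts.

*Sudakov–Fernique inequality* [18]. If centered Gaussian processes satisfy $\mathbb{E}(X_t-X_{t'})^2\le\mathbb{E}(Y_t-Y_{t'})^2$ for all $t,t'$, then $\mathbb{E}\sup X_t\le\mathbb{E}\sup Y_t$.

*Gaussian maxima* [18]. The expected maximum of $n$ centered Gaussians with variances at most $v$ is at most $\sqrt{2v\log n}$.

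*FKG inequality* [19]. If a probability measure on $\{0,1\}^L$ satisfies $\mu(c\vee c')\mu(c\wedge c')\ge\mu(c)\mu(c')$, then increasing functions have nonnegative covariance.

### Two-state rods

Place $\ell$ residues on a line at unit spacing. Force their states $c_j\in\{0,1\}$ to agree, and set $v_j=-c_js_j$. Then $f=\varphi(\sum_j s_j)$ with $\varphi(y)=\log(1+e^y)$. Every pairwise coefficient equals

$$\tfrac14\,\mathbb{E}\big[\varphi(Y+2)-2\varphi(Y)+\varphi(Y-2)\big],$$

where $Y$ is a sum of $\ell-2$ random signs. By strict convexity, this is at least a constant times $\Pr(|Y|\le1)$, which is of order $\ell^{-1/2}$. Eq. 4 gives the matching upper bound.

Now take $L/\ell$ widely separated rods. The left side of Eq. 7 is of order $L$ for every $\ell\ge2$. For Eq. 10, let $\ell=4\lceil R\rceil$ and consider the pairwise coefficients between the first quarters and the last quarters of the rods. This matrix has $L/\ell$ singular values of order $\sqrt\ell$. The function $g$ contributes nothing to it, and each product $P_tQ_t$ contributes rank at most 2. For small $\varepsilon$, it follows that $n\ge L/(4\ell)$.

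## References

[1] F. J. Poelwijk, M. Socolich, and R. Ranganathan. Learning the pattern of epistasis linking genotype and phenotype in a protein. *Nat. Commun.* **10** (2019).

[2] D. H. Brookes, A. Aghazadeh, and J. Listgarten. On the sparsity of fitness functions and implications for learning. *Proc. Natl. Acad. Sci. U.S.A.* **119** (2022).

[3] N. J. Rollins et al. Inferring protein 3D structure from deep mutation scans. *Nat. Genet.* **51**, 1170–1176 (2019).

[4] J. M. Schmiedel and B. Lehner. Determining protein structures using deep mutagenesis. *Nat. Genet.* **51**, 1177–1186 (2019).

[5] Z. R. Sailer and M. J. Harms. Molecular ensembles make evolution unpredictable. *Proc. Natl. Acad. Sci. U.S.A.* **114**, 11938–11943 (2017).

[6] T. N. Starr and J. W. Thornton. Epistasis in protein evolution. *Protein Sci.* **25**, 1204–1218 (2016).

[7] J. Otwinowski, D. M. McCandlish, and J. B. Plotkin. Inferring the shape of global epistasis. *Proc. Natl. Acad. Sci. U.S.A.* **115**, E7550–E7558 (2018).

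[8] R. Kotecký and D. Preiss. Cluster expansion for abstract polymer models. *Commun. Math. Phys.* **103**, 491–498 (1986).

[9] S. Dutta, J.-P. Eckmann, A. Libchaber, and T. Tlusty. Green function of correlated genes in a minimal mechanical model of protein evolution. *Proc. Natl. Acad. Sci. U.S.A.* **115**, E4559–E4568 (2018).

[10] B. Bravi, R. Ravasio, C. Brito, and M. Wyart. Direct coupling analysis of epistasis in allosteric materials. *PLoS Comput. Biol.* **16** (2020).

[11] K. Husain and A. Murugan. Physical constraints on epistasis. *Mol. Biol. Evol.* **37** (2020). arXiv:1910.09491.

[12] S. Chatterjee. Central limit theorem for the free energy of the random field Ising model. *J. Stat. Phys.* **175**, 185–202 (2019).

[13] M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Commun. Math. Phys.* **130**, 489–528 (1990).

[14] P. Dario, M. Harel, and R. Peled. Quantitative disorder effects in low-dimensional spin systems. arXiv:2101.01711 (2021).

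[15] M. M. Wolf, F. Verstraete, M. B. Hastings, and J. I. Cirac. Area laws in quantum systems: mutual information and correlations. *Phys. Rev. Lett.* **100**, 070502 (2008).

[16] N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *J. ACM* **40**, 607–620 (1993).

[17] E. Mossel and J. Neeman. Noise stability and correlation with half spaces. arXiv:1603.01799 (2016).

[18] R. Vershynin. *High-Dimensional Probability.* (Cambridge University Press, 2018).

[19] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre. Correlation inequalities on some partially ordered sets. *Commun. Math. Phys.* **22**, 89–103 (1971).

[20] R. W. Zwanzig. High-temperature equation of state by a perturbation method. I. Nonpolar gases. *J. Chem. Phys.* **22**, 1420–1426 (1954).

[21] S. Chatterjee and A. Dembo. Nonlinear large deviations. *Adv. Math.* **299**, 396–450 (2016).

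[22] R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.* **28**, 1548–1596 (2018).

[23] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* **19**, 175–220 (1999).

[24] U. Haagerup and G. Pisier. Bounded linear operators between C*-algebras. *Duke Math. J.* **71**, 889–925 (1993).

[25] A. Cohen and G. Moshkovitz. Partition and analytic rank are equivalent over large fields. *Duke Math. J.* **172** (2023).

[26] C. M. Newman. Normal fluctuations and the FKG inequalities. *Commun. Math. Phys.* **74**, 119–128 (1980).

## S1 Formal statements and proofs

### S1.1 Preliminaries

We write $\langle\cdot\rangle_s$ for the average over conformations with weights proportional to $e^{-\mathcal{E}(c,s)}$. Let $\Delta_{ia}$ be the change in $\sum_jv_j$ when $s$ is replaced by $s^{i\to a}$. Then $|\Delta_{ia}|\le D$, and Eq. 3 gives Zwanzig's identity [20],

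$$f(s^{i\to a})-f(s)=\log\langle e^{-\Delta_{ia}}\rangle_s. \tag{S1}$$

The following standard symmetrization lets us replace letters by Gaussians.

**Lemma 1.** *Let $x$ be the concatenation of the $x_i$ over any set of positions, and let $G$ be a standard Gaussian vector of the same dimension. For every convex $\psi$, $\mathbb{E}\psi(x)\le\mathbb{E}\psi(\sqrt{\pi q}\,G)$.*

*Proof.* By independence we may replace one position at a time. Let $x_i'$ be an independent copy of $x_i$, and let $\gamma$ be an independent standard Gaussian. The vector $y=x_i-x_i'$ is symmetric, and $|y|^2\le2q$. Since $\mathbb{E}|\gamma|=\sqrt{2/\pi}$, Jensen's inequality gives

$$\mathbb{E}\psi(x_i)\le\mathbb{E}\psi(y)\le\mathbb{E}\psi\big(\sqrt{\pi/2}\,\gamma y\big).$$

Given $y$, the last argument is Gaussian with covariance at most $\pi q$ times the identity. Adding an independent Gaussian to reach that covariance can only increase the expectation. □

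### S1.2 The area law

Set $C_0^2=2\pi qKe^{4D}\log(mq)$ and $C_1=16IC_0^2$.

**Theorem 1.** *For every contact graph, every contact fitness function on it, and every set $A$ of positions,*

$$\sum_{U\text{ crosses }A}\omega_U^2\le C_1|\partial A|.$$

We use two lemmas, whose proofs follow that of the theorem. The first bounds the Gaussian width of the set of possible mutation effects, a measure of complexity that comes from nonlinear large deviations [21, 22].

**Lemma 2.** *Fix $F$, a background $z$, and real numbers $w_i$ for $i\in F\cap A$. The block matrix $W=(w_iM_{ij})_{i\in F\cap A,\ j\in F\setminus A}$ satisfies*

$$\|W\|_1\le C_0\,|w|\sqrt{|\partial A|},$$

*where $|w|$ is the Euclidean norm.*

For each crossing interaction $U$ of positive weight, choose *anchors* $i_U\in U\cap A$ and $j_U\in U\setminus A$. Two distinct interactions *conflict* if one contains an anchor of the other.

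**Lemma 3.** *There is a random conflict-free family $\mathcal{U}$ of these interactions such that $\Pr(U\in\mathcal{U})\ge\omega_U/(16I)$ for each of them.*

*Proof of Theorem 1.* Let $\mathcal{U}$ be any conflict-free family, and let $F$ be the set of its anchors. The anchors are all distinct, and $U\cap F=\{i_U,j_U\}$ for every $U\in\mathcal{U}$.

Fix $z$ and apply Lemma 2 with $w_{i_U}=\|M_{i_Uj_U}\|_F$. The norm $\|W\|_1$ is at least the sum of the corresponding norms of the diagonal blocks, and these dominate the Frobenius norms. Thus $|w|^2\le C_0|w|\sqrt{|\partial A|}$, that is,

$$\sum_{U\in\mathcal{U}}\|M_{i_Uj_U}\|_F^2\le C_0^2|\partial A|.$$

Averaging over $z$ and using Eq. 15 gives $\sum_{U\in\mathcal{U}}\omega_U\le C_0^2|\partial A|$. The theorem follows by averaging over the random family of Lemma 3. □

*Proof of Lemma 2.* Let $X=\bigcup_{j\in\partial A}V_j$, so that $|X|\le K|\partial A|$. A *boundary state* is a pair $b=(c_X,s_{X\setminus A})$ such that $c_X$ extends to a conformation of finite energy. This condition does not involve the sequence. There are at most $(mq)^{K|\partial A|}$ boundary states.

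Every neighborhood that meets $A\setminus X$ lies inside $A$. Hence the conditional law of $c_{A\setminus X}$ given $c_X$, under $\langle\cdot\rangle_s$, depends only on $c_X$ and $s_A$. For $i\in A$, every neighborhood containing $i$ lies in $A\cup X$. Therefore

$$\rho_{ia}(b):=\langle e^{-\Delta_{ia}}\mid c_X\rangle_s\in[e^{-D},e^D]$$

depends only on $b$ and $s_A$. For a distribution $\mu$ on boundary states, write $\mu\rho_{ia}=\sum_b\mu(b)\rho_{ia}(b)$. Let $\mu_s$ be the law of $b$ under $\langle\cdot\rangle_s$. By Eq. S1 and $\sum_ap(a)=0$,

$$\mathbb{E}\big[f\,x_i\mid (s_l)_{l\ne i}\big]=\frac1q\sum_a p(a)\log(\mu_s\rho_{ia}). \tag{S2}$$

By duality, it suffices to bound the trace inner product $\langle O,W\rangle$ for every matrix $O$ with $\|O\|_\infty\le1$. Let $x$ be the concatenation of the $x_j$ over $j\in F\setminus A$, and put

$$Y_{ia}=q^{-1}p(a)^T(Ox)_i.$$

Since $\sum_ap(a)p(a)^T$ is $q$ times the identity, the linear map $x\mapsto Y$ has norm at most $q^{-1/2}$. By Eq. S2,

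$$\langle O,W\rangle=\mathbb{E}\sum_{i,a}w_iY_{ia}\log(\mu_s\rho_{ia})\le\mathbb{E}\,\Psi(Y),\qquad \Psi(y):=\sup_\mu\sum_{i,a}w_i\,y_{ia}\log(\mu\rho_{ia}).$$

Condition on $s_A$. Then $\Psi$ is a fixed convex, positively homogeneous function, and the law of $x$ is unchanged. Lemma 1 replaces $Y$ by a Gaussian vector with covariance at most $\pi$ times the identity. Thus $\mathbb{E}\Psi(Y)\le\sqrt\pi\,\mathbb{E}\Psi(G)$, where $G=(G_{ia})$ is standard Gaussian.

The logarithm is $e^D$-Lipschitz on $[e^{-D},e^D]$. The Sudakov–Fernique inequality therefore gives

$$\mathbb{E}\Psi(G)\le e^D\,\mathbb{E}\sup_\mu\sum_{i,a}w_iG_{ia}\,\mu\rho_{ia}=e^D\,\mathbb{E}\max_b\sum_{i,a}w_iG_{ia}\,\rho_{ia}(b).$$

Each Gaussian in the last maximum has variance at most $qe^{2D}|w|^2$. The bound on Gaussian maxima yields

$$\langle O,W\rangle\le\sqrt\pi\,e^{2D}|w|\sqrt{2qK|\partial A|\log(mq)}=C_0|w|\sqrt{|\partial A|}.\qquad\square$$

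*Proof of Lemma 3.* By Eq. 4, the interactions that contain an anchor of a given $U$ have total weight at most $2I$. So for every nonempty subfamily $\mathcal{V}$,

$$\sum_{U\in\mathcal{V}}\omega_U\sum_{\substack{U'\in\mathcal{V}\\ U'\text{ conflicts with }U}}\omega_{U'}\le4I\sum_{U\in\mathcal{V}}\omega_U.$$

Some member of $\mathcal{V}$ therefore has conflicts in $\mathcal{V}$ of total weight at most $4I$. Place such a member last, remove it, and repeat. This orders the interactions so that the earlier conflicts of each one have total weight at most $4I$.

Mark each $U$ independently with probability $\omega_U/(8I)$. Keep a marked $U$ if none of its earlier conflicts is marked. The kept family is conflict-free, and by the union bound a marked $U$ is kept with probability at least $1/2$. □

**Corollary 1.** *For residues in $\mathbb{R}^3$, $\sum_U\operatorname{diam}(U)\,\omega_U^2\le6C_1L$. If $f$ is within squared distance $\varepsilon L$ of a function with $S$ nonzero Fourier coefficients, then*

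$$\operatorname{dist}^2\big(f,\mathcal{G}(R,k)\big)\le\varepsilon L+\sqrt{6C_1SL/R}+IL/k.$$

*Proof.* Fix a coordinate axis, and let $A_t$ be the set of residues with coordinate at most $t$. An interaction crosses $A_t$ on an interval of $t$ whose length is its width along that axis. Each $j$ lies in $\partial A_t$ on an interval of length at most 2. Integrate Theorem 1 over $t$ and sum over the three axes. Since the diameter is at most the sum of the three widths, the first claim follows.

The $S$ coefficients belong to at most $S$ interactions, and all other interactions have total weight at most $\varepsilon L$. By Cauchy–Schwarz and the first claim, those among the $S$ with diameter greater than $R$ have total weight at most $\sqrt{6C_1SL/R}$. By Eq. 4, orders above $k$ contribute at most $IL/k$. □

### S1.3 Decomposition into specific and collective epistasis

Fix a partition of the positions into blocks $B$, and let $\beta=\sum_B|\partial B|$. If $\beta=0$, then $f$ is a sum of functions of single blocks and Eq. 4 gives the decomposition below with $n=0$. We therefore assume $\beta>0$.

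**Theorem 2.** *For every $\varepsilon>0$ there are $k$ and $C_\varepsilon$, independent of the graph and the partition, such that every contact fitness function can be written as*

$$f=g+\sum_{t=1}^nP_tQ_t+\xi,\qquad n\le C_\varepsilon\beta,\qquad\|\xi\|^2\le\varepsilon L.$$

*Each interaction of $g$ has order at most $k$ and lies in one block. For each $t$, the functions $P_t$ and $Q_t$ have mean zero, depend on disjoint sets of positions, and have orders summing to at most $k$. Moreover, one can take $n=0$ unless some such pair of unit norm satisfies $\mathbb{E}[fPQ]\ge\sqrt{L/\beta}/C_\varepsilon$.*

To obtain Eq. 10, partition space by a randomly shifted grid of cubes of side $R/2$. Each block has diameter at most $R$. Each $V_j$ is split with probability at most $12/R$, and then contributes to at most $K$ boundaries. Some shift therefore has $\beta\le12KL/R$.

The proof combines Lemma 2 with a greedy approximation in the manner of Frieze and Kannan [23] and an iterated matrix Khintchine inequality as in Haagerup and Pisier [24]. The number $n$ is an approximate version of the partition rank of a tensor, studied algebraically in ref. 25.

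Take $d\ge2$ disjoint sets of positions, and let $y_1,\dots,y_d$ be the concatenated encodings of these sets. A $d$-tensor $T$ defines a multilinear function $T(y)=T(y_1,\dots,y_d)$, and this correspondence is an isometry for the Frobenius norm. Each entry of $T$ refers to a $d$-tuple of positions. A *flattening* of $T$ is the matrix obtained by dividing its $d$ modes into two nonempty groups.

Let $\Pi_a$ set to zero all entries whose first $a$ positions do not lie in one block. Thus $\Pi_1$ is the identity.

**Lemma 4.** *The map $\Pi_a$ does not increase the operator norm of any flattening.*

**Lemma 5.** *If $\Pi_d\Phi=0$ and every flattening of $\Phi$ has operator norm at most $\Lambda$, then*

$$\big|\mathbb{E}[f\,\Phi(y)]\big|\le C^d\,\beta^{1/4}L^{1/2}\Lambda^{1/2}\|\Phi\|_F^{1/2}.$$

*Proof of Theorem 2.* Choose integers $k\ge\max(2,3I/\varepsilon)$ and $\kappa\ge3k^2I/\varepsilon$. By Eq. 4, orders above $k$ have total weight at most $\varepsilon L/3$.

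Color the positions independently and uniformly with $\kappa$ colors. An interaction of order at most $k$ repeats a color with probability at most $k^2/\kappa$. We can therefore fix a coloring for which such interactions have total weight at most $\varepsilon L/3$. Put both groups of interactions into $\xi$, and put orders 0 and 1 into $g$.

Group the remaining interactions by their set $\Gamma$ of colors, of size $d\in\{2,\dots,k\}$. Each group sums to $T_\Gamma(y)$ for a $d$-tensor $T_\Gamma$, and $\sum_\Gamma\|T_\Gamma\|_F^2\le IL$. Set $\Lambda^2=\theta L/\beta$, with $\theta>0$ to be chosen.

For each $\Gamma$, start with the subspace $\mathcal{W}$ equal to the range of $\Pi_d$. Let $\Phi$ be the component of $T_\Gamma$ orthogonal to $\mathcal{W}$. If some flattening of $\Phi$ has operator norm greater than $\Lambda$, its top singular vectors give a unit tensor $P\otimes Q$ with $\langle\Phi,P\otimes Q\rangle>\Lambda$. Add this tensor to $\mathcal{W}$ and repeat.

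Each step lowers $\|\Phi\|_F^2$ by more than $\Lambda^2$. The total number of steps over all $\Gamma$ is thus

$$n\le IL/\Lambda^2=I\beta/\theta.$$

At the end, $T_\Gamma-\Phi$ is a tensor in the range of $\Pi_d$, which we add to $g$, plus a linear combination of the chosen tensors. Each chosen tensor is a product of two traits of the required kind.

The final $\Phi$ satisfies the hypotheses of Lemma 5, and $\|\Phi\|_F^2\le IL$. Hence

$$\|\Phi\|_F^2=\langle T_\Gamma,\Phi\rangle=\mathbb{E}[f\,\Phi(y)]\le C^k\theta^{1/4}L.$$

There are at most $2^\kappa$ sets $\Gamma$. For $\theta$ small enough in terms of $\varepsilon$, the squared norms of these residuals sum to at most $\varepsilon L/3$. They are orthogonal to one another and to the terms already in $\xi$, so adding them gives $\|\xi\|^2\le\varepsilon L$.

Finally, suppose that some step is taken. Then a flattening of some $T_\Gamma-\Pi_dT_\Gamma$ has norm greater than $\Lambda$. By Lemma 4, the same flattening of $T_\Gamma$ has norm greater than $\Lambda/2$. Its top singular vectors give the last claim. □

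*Proof of Lemma 4.* Let $B(i)$ be the block of position $i$, and take independent random signs $\sigma^b_B$. The indicator that $i_1,\dots,i_a$ lie in one block equals

$$\mathbb{E}\prod_{b=2}^a\sigma^b_{B(i_1)}\sigma^b_{B(i_b)}.$$

So $\Pi_a$ is an average of maps that multiply each mode by a diagonal sign matrix. Each such map preserves the singular values of every flattening. □

*Proof of Lemma 5.* Write $\Phi=\sum_{a=2}^d\Phi_a$ with $\Phi_a=\Pi_{a-1}\Phi-\Pi_a\Phi$. Then $\|\Phi_a\|_F\le\|\Phi\|_F$, and by Lemma 4 every flattening of $\Phi_a$ has operator norm at most $2\Lambda$. Also, $\Phi_a$ vanishes on entries whose first and $a$th positions share a block.

Fix $a$, and let $F$ be the union of the first and $a$th sets of positions. Then $\Phi_a(y)=y_1^THy_a$, where the matrix $H$ depends only on the background $z$. Let $M'$ be the matrix $\mathbb{E}[f\,y_1y_a^T\mid z]$ with its same-block entries set to zero. We have

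$$\mathbb{E}[f\,\Phi_a(y)]=\mathbb{E}\langle M',H\rangle.$$

Apply Lemma 2, with $A=B$ and unit weights, to the rows in each block $B$. By Cauchy–Schwarz,

$$\|M'\|_1\le C_0\sum_B\sqrt{|B|\,|\partial B|}\le C_0\sqrt{L\beta}.$$

Eq. 4 for $f(\cdot,z)$ gives $\|M'\|_2^2\le IL$. By Hölder's inequality,

$$|\langle M',H\rangle|\le\|M'\|_{4/3}\|H\|_4\le\|M'\|_1^{1/2}\|M'\|_2^{1/2}\|H\|_4\le C\beta^{1/4}L^{1/2}\|H\|_4. \tag{S3}$$

It remains to bound $\|H\|_4$. For fixed matrices $H_l$ and independent standard Gaussians $G_l$,

$$\mathbb{E}\Big\|\sum_lG_lH_l\Big\|_4^4=\operatorname{tr}\Big[\Big(\sum_lH_lH_l^T\Big)^2\Big]+\operatorname{tr}\Big[\Big(\sum_lH_l^TH_l\Big)^2\Big]+\sum_{l,l'}\operatorname{tr}\big[(H_lH_{l'}^T)^2\big].$$

The first two terms are $\|\cdot\|_4^4$ of the horizontal and vertical concatenations of the $H_l$. The third is at most $\sum_{l,l'}\|H_lH_{l'}^T\|_F^2$, which equals the second.

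Together with Lemma 1, this lets us integrate out any one of the vectors $y_b$. Its mode moves into either the rows or the columns, and we sum over the two choices at the cost of a factor $2\pi^2q^2$. Doing this for all $d-2$ vectors on which $H$ depends leaves $2^{d-2}$ flattenings of $\Phi_a$. Each satisfies $\|\cdot\|_4^4\le\|\cdot\|_\infty^2\|\cdot\|_2^2$, so

$$\mathbb{E}\|H\|_4^4\le(4\pi^2q^2)^{d-2}\cdot4\Lambda^2\|\Phi\|_F^2.$$

Insert this into Eq. S3 and sum over $a$. □

### S1.4 Sparsity from double mutants

**Theorem 3.** *Every contact fitness function with residues in $\mathbb{R}^3$ satisfies Eq. 11 for all integers $k\ge2$ and all $R\ge1$.*

*Proof.* Orders above $k$ contribute at most $IL/k$. Let $\Omega$ be the total weight of the interactions with order at most $k$ and diameter greater than $R$. Call a pair *far* if its distance exceeds $R$.

Include each position in $F$ independently with probability $1/k$, and draw a uniform background $z$. Each interaction counted in $\Omega$ contains a far pair. It meets $F$ in exactly that pair with probability at least $k^{-2}(1-1/k)^{k-2}\ge k^{-2}/e$. By Eq. 15,

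$$\Omega\le ek^2\,\mathbb{E}\sum\|M_{ij}\|_F^2,$$

where this sum and those below run over the far pairs in $F$.

Corollary 1, applied to $f(\cdot,z)$, gives $\sum\|M_{ij}\|_F^4\le6C_1L/R$.

The $\{i,j\}$ component of $f(\cdot,z)$, evaluated at letters $(a,b)$, is the conditional mean given $z$ of

$$f(s^{i\to a,\,j\to b})-f(s^{i\to a})-f(s^{j\to b})+f(s).$$

Hence $\|M_{ij}\|_F\le\mathbb{E}[\delta_{ij}\mid z]$, and $\mathbb{E}\sum\|M_{ij}\|_F\le k^{-2}\chi L$. Hölder's inequality now gives

$$\Omega\le ek^2\big(k^{-2}\chi L\big)^{2/3}\big(6C_1L/R\big)^{1/3}\le C\big(k^2\chi^2/R\big)^{1/3}L.\qquad\square$$

**Theorem 4.** *Suppose that Eq. 12 holds. For every $\eta\in(0,1]$, the set of $h\in\mathbb{R}$ with $\chi(f_h)>C/\eta$ has Lebesgue measure at most $\eta$.*

*Proof.* The denaturant term can be absorbed into the $u_j$, and it preserves Eq. 12. The FKG inequality therefore applies to $\langle\cdot\rangle_s$ for every $s$ and $h$.

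At most $K^2L$ pairs lie in a common neighborhood, and each has $\delta_{ij}\le2D$. For any other pair, the energy changes of the two substitutions add. With $X=e^{-\Delta_{ia}}$ and $Y=e^{-\Delta_{jb}}$, Eq. S1 shows that the double-mutant difference has absolute value

$$\big|\log\langle XY\rangle_s-\log\big(\langle X\rangle_s\langle Y\rangle_s\big)\big|\le e^{2D}|\operatorname{Cov}(X,Y)|.$$

We bound this covariance by Newman's argument [26]. Let $n_i$ be the sum of $c_l$ over the at most $K^2$ positions $l$ that share a neighborhood with $i$. The function $X$ depends only on these $c_l$ and takes values in $[0,e^D]$. So $e^Dn_i\pm X$ are increasing, and likewise $e^Dn_j\pm Y$. Applying the FKG inequality to the four choices of signs and adding in pairs gives

$$|\operatorname{Cov}(X,Y)|\le e^{2D}\operatorname{Cov}(n_i,n_j).$$

All covariances $\operatorname{Cov}(c_l,c_{l'})$ are nonnegative, and each $c_l$ occurs in at most $K^2$ of the $n_i$. Therefore

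$$\chi(f_h)\le2DK^2+\frac{e^{4D}K^4}{L}\,\mathbb{E}_s\operatorname{Var}\Big(\sum_lc_l\Big).$$

For each $s$, this variance equals $-\partial_h\langle\sum_lc_l\rangle_s$, so its integral over $h\in\mathbb{R}$ is at most $L$. Markov's inequality completes the proof. □

Eq. 13 follows by inserting $\chi\le C/\eta$ into Theorem 3.

### S1.5 Estimation

We use the empirical-coefficient estimator of Linial, Mansour and Nisan [16].

**Proposition 1.** *Let $s^0,\dots,s^N$ be independent uniform sequences. Let $y_a$ be $f(s^a)$ plus independent mean-zero noise of variance $\sigma^2$. With $\phi$ ranging over the Fourier basis of $\mathcal{G}=\mathcal{G}(R,k)$, set*

$$\hat f=y_0+\sum_\phi\Big(\frac1N\sum_{a=1}^N(y_a-y_0)\,\phi(s^a)\Big)\phi.$$

*Then*

$$\mathbb{E}\|\hat f-f\|^2\le\operatorname{dist}^2(f,\mathcal{G})+\frac{2(IL+\sigma^2)\dim\mathcal{G}}{N}.$$

*Proof.* Given $y_0$, the mean of $\hat f$ is the orthogonal projection of $f$ onto $\mathcal{G}$. Since $|p(a)|^2=q-1$ for every letter, $\sum_\phi\phi(s)^2=\dim\mathcal{G}$ for every sequence $s$. The expected total variance of the coefficients is thus at most $\mathbb{E}(y_1-y_0)^2\dim\mathcal{G}/N$. By Eq. 4, $\mathbb{E}(y_1-y_0)^2\le2(IL+\sigma^2)$. □
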